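# MULTIPLE SEARCH DIRECTIONS IN PLACE OF A COARSE SPACE: ENLARGED KRYLOV METHODS WITH RANDOM STARTING VECTORS

Claude

*Autonomous unpublished manuscript*

We prove that random vectors cut along subdomains can replace a coarse space, provided that their whole block Krylov space is searched. Let $A$ be any nonsingular matrix of order $n$, and suppose that some coarse space of dimension at most $m$ on each subdomain corrects $A$ to a matrix $B$. With high probability, the method enlarged by the pieces of $m\lceil\log_2 n\rceil$ Gaussian vectors satisfies the pseudospectral GMRES bound of $B$, for all right-hand sides, up to a factor $(n\beta)^{O(\log n)}$. Here $\beta$ bounds the correction and the resolvent of $B$. The method uses neither the coarse space nor $B$. Examples show that the exponent is sharp up to a factor $\log\log n$ and that $m$ vectors do not suffice. We give applications to additive Schwarz and to nonsymmetric and indefinite problems. All results count iterations in exact arithmetic.

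*Keywords*: Linear systems; Multiple search directions; Enlarged Krylov subspace; Coarse space; Nonnormal matrix

*AMS Subject Classifications*: 65F10; 65N55; 60B20

## 1 SOME ESTIMATES

The MSD-CG method of Gu, Liu, Mo and Chi gives each subdomain its own search direction. In Ref. [7], they give a bound of steepest descent type for symmetric positive definite (SPD) matrices. They also argue that multiple directions supply the global information which additive Schwarz lacks, and they ask for a nonsymmetric theory. We treat both questions for the enlarged Krylov methods of Refs. [1, 5], which also start from subdomain pieces but minimize over all earlier directions.

For SPD matrices, the bounds of Refs. [6, 10] remove some of the smallest eigenvalues, at the price of a constant that depends on the starting block. That constant can be infinite for a block of subdomain pieces. Ref. [4] compares block CG with spectral deflation for dense Gaussian blocks and SPD matrices, and Ref. [12] analyzes block GMRES through matrix polynomials. Other approaches combine several preconditioners [3], or construct a coarse space from local eigenproblems [2] or from relaxed random vectors [8]. We know of no earlier bound that compares an enlarged method with an arbitrary local coarse correction of a nonnormal matrix.

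Let $n\ge2$, $J=\lceil\log_2n\rceil$ and $x^*=A^{-1}b$. Norms and distances are Euclidean unless marked, and $\kappa(A)=\|A\|\|A^{-1}\|$. The indices are divided into disjoint subdomains $\Omega_1,\dots,\Omega_L$, and $T_l$ is the coordinate projection on $\Omega_l$. For $G\in\mathbb R^{n\times s}$, denote

$$T(G)=[T_1G,\dots,T_LG],\qquad \mathcal K_k(A,X)=\operatorname{Range}[X,AX,\dots,A^{k-1}X].$$

The iterate $x^k$ of the *enlarged method* minimizes the residual norm over

$$\mathbb S_k=\mathcal K_k(A,[b,T(G)]).$$

For a compact set $\Lambda\subset\mathbb C$ and a square matrix $B$, let

$$\|f\|_\Lambda=\max_{z\in\Lambda}|f(z)|,\qquad E_k(\Lambda)=\min_{\deg p\le k,\ p(0)=1}\|p\|_\Lambda,$$

$$\Lambda_\epsilon(B)=\{z:\sigma_{\min}(zI-B)\le\epsilon\}.$$

*Basic assumption* $A\in\mathbb C^{n\times n}$ is nonsingular, $\beta\ge2$, $0<\delta<1$, and $\Lambda$ is a compact subset of the disc $|z|\le\beta$.

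When $A$ and $b$ are real, taking real parts shows that our bounds hold for the real Krylov spaces too.

A *pattern* is a list of at most $n$ subdomains, with repetitions allowed. A matrix has this pattern if its $i$th column is supported in the $i$th listed subdomain. In a *random matrix* with this pattern, the permitted entries are independent real normal variables with variance 1 and means in $[-\beta,\beta]$.

We call a pattern *admissible* if there are a real matrix $Z$ with this pattern and with columns of norm at most 1, and matrices $F_0,F_1$, such that

$$B=A-ZF_0-AZF_1,\qquad \|F_0\|,\|F_1\|\le\beta,\qquad \Lambda_{1/\beta}(B)\subset\Lambda. \tag{1}$$

We fix an admissible pattern for the rest of this section. The first lemma is the usual pseudospectral estimate, with an explicit contour.

LEMMA 1.1 [14] *Every polynomial $f$ satisfies $\|f(B)\|\le12\beta^4\|f\|_\Lambda$.*

*Proof* Tile the plane by closed squares of side $1/(3\beta)$, and select those that meet $\Lambda_{1/(2\beta)}(B)$. Since $\sigma_{\min}(zI-B)$ is 1-Lipschitz in $z$, the selected squares lie in $\Lambda$. Hence there are at most $9\pi\beta^4$ of them. The boundary of their union encloses the spectrum and has length at most $12\pi\beta^3$. On this boundary the resolvent norm is at most $2\beta$. Apply Cauchy's formula. ■

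Fix $0\le k<n$. The set $\Lambda$ contains a disc, so its boundary is infinite. Choose $\zeta_0,\dots,\zeta_k\in\partial\Lambda$ that maximize the modulus of the Vandermonde determinant, and let $\phi_0,\dots,\phi_k$ be their Lagrange polynomials. Maximality and the maximum principle give $\|\phi_i\|_\Lambda\le1$. Denote

$$\Phi(X)=[\phi_0(A)X,\dots,\phi_k(A)X],\qquad \Phi=\Phi(I).$$

Then $\Phi(X)=\Phi\cdot(I_{k+1}\otimes X)$, and the range of $\Phi(X)$ is $\mathcal K_{k+1}(A,X)$.

The norm of $\Phi$ may be exponentially large in $k$, because $\Lambda$ need not contain the spectrum of $A$. The next lemma locates the large part. It is a quantitative form of the invariance of reachable spaces under feedback, which is classical in control theory [15].

LEMMA 1.2 *Let $M=26n\beta^7$. There are matrices $R_1,R_2$ such that*

$$\Phi=\Phi(Z)R_1+R_2,\qquad \|R_1\|,\|R_2\|\le M. \tag{2}$$

*Proof* For $\deg f\le k$, the expression

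$$w_f(z)=(F_0+zF_1)(zI-B)^{-1}(f(z)I-f(B))$$

is a matrix polynomial $\sum_{a=0}^kz^aw_{f,a}$. From Eq. (1) and the identity $A^j-B^j=\sum_{a=0}^{j-1}A^a(A-B)B^{j-1-a}$, we get

$$f(A)-f(B)=\sum_{a=0}^kA^aZw_{f,a}=\sum_{i=0}^k\phi_i(A)Zw_f(\zeta_i).$$

The last equality is Lagrange interpolation. Let $R_1$ have the blocks $w_{\phi_j}(\zeta_i)$, and let $R_2=[\phi_0(B),\dots,\phi_k(B)]$.

Each $\zeta_i$ is a limit of points outside $\Lambda$, so $\|(\zeta_iI-B)^{-1}\|\le\beta$. By Lemma 1.1, each block of $R_2$ has norm at most $12\beta^4$, and each block of $R_1$ has norm at most $2\beta^2\cdot\beta(1+12\beta^4)\le26\beta^7$. Since $k+1\le n$, Eq. (2) follows. ■

Anti-concentration has been used for random block Krylov matrices in Refs. [9, 11]. We need only its one-dimensional form.

LEMMA 1.3 *Let $P$ be a random matrix with the pattern of $Z$, and let $0<\eta<1/2$. Let $q$ be a homogeneous polynomial of degree $r\ge1$ in the permitted entries, with complex coefficients and $q(Z)\ne0$. With probability at least $1-2\eta$,*

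$$\|P\|\le\frac{2n\beta}{\eta},\qquad |q(P)|\ge\left(\frac{\eta^2}{4\sqrt n}\right)^r|q(Z)|. \tag{3}$$

*Proof* We have $\mathbb E\|P\|_F^2\le n^2(1+\beta^2)$. By Markov's inequality, the first estimate fails with probability at most $\eta$.

Let $\hat Z=Z/\|Z\|_F$, and write $P=\tau\hat Z+P^\perp$, orthogonally in the Frobenius inner product. Then $\tau$ is normal with variance 1 and is independent of $P^\perp$. For fixed $P^\perp$, homogeneity gives

$$q(P)=q(\hat Z)\prod_{i=1}^r(\tau-a_i)$$

with some $a_i\in\mathbb C$. For every $a\in\mathbb C$,

$$\mathbb E|\tau-a|^{-1/2}\le1+\frac1{\sqrt{2\pi}}\int_{-1}^1(|u|^{-1/2}-1)\,du<2.$$

The arithmetic–geometric mean inequality gives $\mathbb E\prod_i|\tau-a_i|^{-1/(2r)}\le2$. Hence $\prod_i|\tau-a_i|\ge(\eta/2)^{2r}$ with probability at least $1-\eta$. Finally, $\|Z\|_F\le\sqrt n$. ■

A determinant estimate controls only a geometric mean of singular values. This is enough to remove half of the large ones. Let $\#(Y,t)$ be the number of singular values of $Y$ that exceed $t$.

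LEMMA 1.4 *Let $P$ and $\eta$ be as in Lemma 1.3, let $t\ge2M$, and put $\Theta=16Mn^{3/2}\beta\eta^{-3}$. For a fixed subspace $\mathbb U\subset\mathbb C^n$, let $Q$ and $Q'$ be the orthogonal projections on $\mathbb U^\perp$ and $(\mathbb U+\mathcal K_{k+1}(A,P))^\perp$. Denote*

$$r=\#(Q\Phi,t),\qquad r'=\#(Q'\Phi,\Theta^2t).$$

*With probability at least $1-2\eta$, either $r'=0$ or $r'<r/2$.*

*Proof* Let $Y=Q\Phi$ have the singular values $\sigma_1\ge\sigma_2\ge\cdots$. Note that $Q'Y=Q'\Phi$. If $r=0$, then $r'=0$, so let $r\ge1$. Eq. (2) gives

$$\sigma_i(Q\Phi(Z))\ge\frac{\sigma_i-M}{M}\ge\frac{\sigma_i}{2M},\qquad i\le r.$$

Let $U$ and $W$ contain the first $r$ left and right singular vectors of $Q\Phi(Z)$, and define

$$q(X)=\det(U^{\mathrm H}Q\Phi(X)W).$$

This polynomial is homogeneous of degree $r$, and $|q(Z)|\ge(2M)^{-r}\sigma_1\cdots\sigma_r$. Suppose that Eq. (3) holds, and put

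$$S=\frac{\eta}{2n\beta}(I_{k+1}\otimes P)W.$$

The columns of $S$ have norm at most 1, and $Q'YS=0$. Writing $\operatorname{vol}X=\det(X^{\mathrm H}X)^{1/2}$, we have

$$\operatorname{vol}(YS)\ge|\det(U^{\mathrm H}YS)|\ge\Theta^{-r}\sigma_1\cdots\sigma_r.$$

If $r'\ge1$, let $S'$ contain the first $r'$ right singular vectors of $Q'Y$. The range of $Q'$ is orthogonal to that of $YS$. Therefore,

$$\operatorname{vol}(Y[S,S'])\ge\operatorname{vol}(YS)\operatorname{vol}(Q'YS')>\Theta^{-r}\sigma_1\cdots\sigma_r(\Theta^2t)^{r'}. \tag{4}$$

In particular, $r+r'\le n$. Hadamard's inequality gives $\operatorname{vol}[S,S']\le1$, so

$$\operatorname{vol}(Y[S,S'])\le\sigma_1\cdots\sigma_{r+r'}\le\sigma_1\cdots\sigma_r\,t^{r'}. \tag{5}$$

Eqs. (4) and (5) give $\Theta^{2r'-r}<1$. Since $\Theta>1$, we obtain $r'<r/2$. ■

## 2 CONVERGENCE OF THE ENLARGED METHOD

We now apply Lemma 1.4 repeatedly. Different random blocks may have different patterns, which will be useful in Section 4.

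THEOREM 2.1 *Under the basic assumption, let $P_1,\dots,P_J$ be independent random matrices with admissible patterns, and denote*

$$\Gamma=(n\beta/\delta)^{45J}.$$

*With probability at least $1-\delta$, simultaneously for all $b$ and all $k\ge0$,*

$$\operatorname{dist}\big(x^*,\mathcal K_{k+1}(A,[b,P_1,\dots,P_J])\big)\le\Gamma E_k(\Lambda)\|x^*\|. \tag{6}$$

*Proof* Since $x^*\in\mathcal K_n(A,b)$, we need only consider $k<n$. Fix such a $k$, and take $\eta=\delta/(2n^2)$. The matrix $\Phi$ depends only on $A$, $\Lambda$ and $k$, so it is common to all the patterns.

Let $Q_0=I$, and let $Q_j$ be the orthogonal projection on $\mathcal K_{k+1}(A,[P_1,\dots,P_j])^\perp$. Denote

$$r_j=\#(Q_j\Phi,\,2M\Theta^{2j}).$$

Apply Lemma 1.4 conditionally on $P_1,\dots,P_{j-1}$. Except with probability $2\eta$, we have $r_j=0$ or $r_j<r_{j-1}/2$. The total failure probability over all $j$ and $k$ is at most $2\eta Jn\le\delta$. Outside this event, $r_0\le n\le2^J$ implies $r_J=0$, that is,

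$$\|Q_J\Phi\|\le2M\Theta^{2J}. \tag{7}$$

The event does not involve $b$.

Let $p$ attain $E_k(\Lambda)$. Since $p(0)=1$, we have $x^*-p(A)x^*\in\mathcal K_{k+1}(A,b)$. Also,

$$p(A)x^*=\sum_{i=0}^k\phi_i(A)\,p(\zeta_i)x^*.$$

By Eq. (7), the distance in Eq. (6) is therefore at most

$$\|Q_Jp(A)x^*\|\le2M\sqrt n\,\Theta^{2J}E_k(\Lambda)\|x^*\|\le\Theta^{3J}E_k(\Lambda)\|x^*\|.$$

Finally, $\Theta=3328\,n^{17/2}\beta^8\delta^{-3}\le(n\beta/\delta)^{15}$, because $n\beta\ge4$. ■

The following is our main result.

THEOREM 2.2 *Under the basic assumption, let $V\ne\{0\}$ be a subspace of $\mathbb R^n$ with $\dim T_lV\le m$ for all $l$. Let the columns of $W_0$ and $W_1$ lie in the complex span of $V$, and suppose that*

$$B=A+W_0+AW_1,\qquad \|W_0\|,\|W_1\|\le\beta,\qquad \Lambda_{1/\beta}(B)\subset\Lambda. \tag{8}$$

*Let $G\in\mathbb R^{n\times s}$ have independent standard normal entries, with $s\ge mJ$. With probability at least $1-\delta$, for all $b$ and all $k\ge0$,*

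$$\operatorname{dist}(x^*,\mathbb S_{k+1})\le\Gamma E_k(\Lambda)\|x^*\|,\qquad \|b-Ax^{k+1}\|\le\kappa(A)\Gamma E_k(\Lambda)\|b\|. \tag{9}$$

*Proof* Form $Z$ from orthonormal bases of the spaces $T_lV$. It has at most $n$ columns, and its range contains $V$. Its pattern is admissible, with $F_i=-Z^{\mathrm T}W_i$.

Divide the first $mJ$ columns of $G$ into $J$ groups of $m$. From each group, take $\dim T_lV$ pieces on each $\Omega_l$. This gives $J$ independent random matrices with the pattern of $Z$. Theorem 2.1 gives the first estimate, and residual minimization gives the second. ■

*Remark* By Lemma 1.1, the pseudospectral bound for GMRES on $B$ is $12\beta^4E_k(\Lambda)$. Eq. (9) has the same dependence on $k$, including any superlinear decay. Eq. (8) covers left and right preconditioning by $I+W$, where the range of $W$ lies in $V$, and it covers deflation with the zero eigenvalue shifted away. The basis functions of $V$ may overlap. A one-level preconditioner can be absorbed in $A$, since no sparsity is assumed.

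## 3 SCALABILITY OF THE ENLARGED METHOD

In this section we obtain rates in which the number of subdomains does not appear. We use two standard facts [14]. First, $\Lambda_\epsilon(B)$ lies within distance $\epsilon$ of the numerical range of $B$. Second, let $0<u<v$, and suppose that $|z-u|+|z-v|\le(v-u)\cosh\xi$ on $\Lambda$. Then the shifted Chebyshev polynomial gives

$$E_k(\Lambda)\le\frac{\cosh k\xi}{\cosh k\xi_0},\qquad \cosh\xi_0=\frac{v+u}{v-u}. \tag{10}$$

In both theorems below, $G$ is standard Gaussian with $s\ge mJ$ columns, $m\ge1$, and $C$ is an absolute constant.

THEOREM 3.1 *Let $A$ and the preconditioner $H$ be real SPD matrices. Let $V\ne\{0\}$ satisfy $\dim T_lV\le m$ for all $l$, and let $S_V$ be the $A$-orthogonal projection on $V$. Let $K\ge2$ bound the ratio of the extreme eigenvalues of the two-level operator $HA+S_V$. Let $y^k$ minimize the $A$-norm of the error over $\mathcal K_k(HA,[Hb,T(G)])$. With probability at least $1-\delta$, for all $b$ and $k$,*

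$$\|x^*-y^{k+1}\|_A\le\left(\frac{n\kappa(A)}{\delta}\right)^{C\log n}\left(\frac{\sqrt K-1}{\sqrt K+1}\right)^k\|x^*\|_A. \tag{11}$$

*Proof* Let $\kappa=\kappa(A)$, and let $\lambda\ge1$ be the largest eigenvalue of $HA+S_V$. We apply Theorem 2.2 to the system $(HA/\lambda)x=Hb/\lambda$, with

$$W_0=S_V/\lambda,\qquad W_1=0,\qquad \beta=8n^2\sqrt\kappa.$$

We have $\|W_0\|\le\sqrt\kappa$. The matrix $B$ is self-adjoint in the $A$-inner product and has its spectrum in $[1/K,1]$. Hence

$$\|(zI-B)^{-1}\|\le\frac{\sqrt\kappa}{\operatorname{dist}(z,[1/K,1])}.$$

We may thus take for $\Lambda$ the closed $1/(8n^2)$-neighborhood of this interval. Eq. (10) applies with $\xi=1/n$ and gives

$$E_k(\Lambda)\le4\left(\frac{\sqrt K-1}{\sqrt K+1}\right)^k,\qquad k\le n.$$

Passing to the $A$-norm in Eq. (9) costs a factor $\sqrt\kappa$. For $k\ge n$, the error is zero. ■

*Remark* Take linear elements for the Poisson equation on a quasi-uniform refinement of a shape-regular coarse mesh, with the coarse elements as subdomains. Let $H$ be one-level additive Schwarz, with overlap proportional to the subdomain diameter. Then $m$ and $K$ are bounded for the usual coarse space [13]. For fixed $\delta$, Eq. (11) gives accuracy $\varepsilon$ in $O(\log^2n+\log(1/\varepsilon))$ iterations from $O(\log n)$ random vectors, although that coarse space is never formed.

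For indefinite matrices, a Galerkin coarse problem may be singular. The next theorem requires only a count of local eigenvalues.

THEOREM 3.2 *Let $A$ be nonsingular with $\|A\|\le1$, and let $0<\mu\le1$. Suppose that there are real symmetric subdomain matrices $N_l$, each with at most $m$ eigenvalues below $\mu$, such that*

$$\tfrac12(A+A^{\mathrm H})\succeq\operatorname{diag}(N_1,\dots,N_L)\succeq-I.$$

*With probability at least $1-\delta$, for all $b$ and $k$,*

$$\|b-Ax^{k+1}\|\le\kappa(A)\left(\frac{n}{\mu\delta}\right)^{C\log n}e^{-k\mu/64}\|b\|.$$

*Proof* Let $\Pi$ be the orthogonal projection on the span of the local eigenvectors with eigenvalues below $\mu$. Let $V$ be this span, or any line if the span is zero. The numerical range of $B=A+2\Pi$ lies in $\{\operatorname{Re}z\ge\mu,\ |z|\le3\}$. Thus Eq. (8) holds with

$$\beta=4/\mu,\qquad \Lambda=\{\operatorname{Re}z\ge\mu/2,\ |z|\le4\}.$$

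Let $p$ be the Taylor polynomial of degree $k$ of $e^{-kz/32}$. On $\Lambda$, its remainder is at most $\sum_{j>k}(k/8)^j/j!\le8^{-k}e^k\le e^{-k}$. Hence $E_k(\Lambda)\le2e^{-k\mu/64}$, and Eq. (9) gives the result. ■

## 4 MODEL PROBLEMS

We study two models. In the first, a single split vector suffices. The second shows the limits of Theorem 2.2.

*Model 1* Divide the grid $\{1,\dots,N\}^d$ into cubes of side $w$, so that $n=N^d$ and $L=(N/w)^d$. Let $\|\nabla v\|^2$ be the sum of $|v_i-v_j|^2$ over the grid edges. Let $A=A_0+A_1$ be real and nonsingular, with $A_0$ symmetric. Suppose that, for some $0<a\le1$, some $\nu\ge0$ and all $v\in\mathbb C^n$,

$$a\|\nabla v\|^2\le(A_0v,v)\le\|v\|^2,\qquad \|A_1v\|\le\nu(A_0v,v)^{1/2}+\nu^2\|v\|.$$

Denote

$$\ell=\lceil J^{1/d}\rceil,\qquad \mu=\frac{a}{3(2\ell)^d\ell^2w^2}.$$

THEOREM 4.1 *In Model 1, suppose that $N\ge\ell w$ and $\nu\le\sqrt\mu/16$. Given a real $b\ne0$ and $0<\varepsilon<1$, let*

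$$\tilde b=b+\sigma\|b\|g,\qquad \sigma=\frac{\varepsilon\delta}{4\sqrt n},$$

*where $g$ is standard Gaussian. Let $y^k$ minimize $\|\tilde b-Ay\|$ over $\mathcal K_k(A,T(\tilde b))$. With probability at least $1-\delta$, we have $\|b-Ay^k\|\le\varepsilon\|b\|$ whenever*

$$k\ge C\,w\,(\log n)^{3/2+1/d}\log\frac{n\kappa(A)}{\varepsilon\delta}, \tag{12}$$

*where $C$ depends only on $a$ and $d$.*

*Proof* Group the subdomains into boxes with between $\ell$ and $2\ell$ subdomains along each side. In every box, give the colors $1,\dots,J$ to $J$ distinct subdomains. Fix a color, and let the columns of $Z$ be the normalized indicators of its subdomains.

Let $D$ be a box, $\chi$ the column of $Z$ supported in it, and $\bar v$ the constant vector on $D$ with the same mean as $v$. The discrete Poincaré inequality gives $\|v-\bar v\|_D\le\ell w\|\nabla v\|_D$. Moreover,

$$\|\bar v\|_D\le(2\ell)^{d/2}\big(|(v,\chi)|+\|v-\bar v\|_D\big).$$

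Squaring and summing over the boxes, we obtain $\mu I\preceq A_0+ZZ^{\mathrm T}\preceq2I$.

Take $B=A+ZZ^{\mathrm T}$ and $\beta=\max\{8/\mu,1/\sigma\}$. For a unit vector $v$, let $t=((A_0+ZZ^{\mathrm T})v,v)\in[\mu,2]$. Then $|(A_1v,v)|\le2\nu\sqrt t\le\sqrt{\mu t}/8$. Hence every $z\in\Lambda_{1/\beta}(B)$ satisfies $|z-t|\le\sqrt{\mu t}/4$ for some $t\in[\mu,2]$. It follows that

$$\operatorname{Re}z-\mu/2\ge t/4,\qquad 4-\operatorname{Re}z\ge3/2,\qquad (\operatorname{Im}z)^2\le\mu t/16.$$

Using $\sqrt{x^2+y^2}\le x+y^2/(2x)$ for $x>0$, we get

$$|z-\mu/2|+|z-4|\le(4-\mu/2)+\mu/6. \tag{13}$$

Let $\Lambda$ be the filled ellipse (13), which is the same for all colors. With $\theta=\mu/(4-\mu/2)$, Eq. (10) applies with $\cosh\xi=1+\theta/6$ and $\cosh\xi_0=1+\theta$. Thus $\xi\le\xi_0/2$ and $\xi_0\ge\sqrt\mu/2$, and so

$$E_k(\Lambda)\le2e^{-k\sqrt\mu/4}.$$

The pieces of $\tilde b/(\sigma\|b\|)$ of the $J$ colors form independent random matrices with admissible patterns. Apply Theorem 2.1 with failure probability $\delta/2$. Its conclusion holds for all right-hand sides, and hence for $\tilde b$, which lies in the range of $T(\tilde b)$. Therefore,

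$$\|\tilde b-Ay^{k+1}\|\le2\kappa(A)(2n\beta/\delta)^{45J}e^{-k\sqrt\mu/4}\|\tilde b\|.$$

By Markov's inequality, $\|\tilde b-b\|\le\varepsilon\|b\|/2$ with probability at least $1-\delta/2$. Since $\mu^{-1/2}=O(w(\log n)^{1/2+1/d})$, Eq. (12) suffices. ■

*Remark* This is the enlarged GMRES method of Ref. [1], with $L$ directions per step, applied to data perturbed below the tolerance. Consider standard differences for a fixed, uniformly elliptic, scalar convection–diffusion–reaction equation with bounded coefficients and Dirichlet conditions. After scaling, $\nu=O(1/N)$, whatever the sign of the reaction term. If the matrix is nonsingular, the hypotheses then hold once $L$ exceeds a constant multiple of $(\log n)^{1+d/2}$. Without the perturbation, a source supported in one subdomain would generate only the ordinary Krylov space.

*Model 2* Let $s,h\ge1$, and take the complete $s$-ary tree of depth $h$. It has $r=1+s+\dots+s^h$ nodes. The children of an internal node $l$ are denoted by $l_1,\dots,l_s$.

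There is one subdomain for each pair $(a,l)$, where $1\le a\le r$ and $l$ is a node. It contains the index $(a,l)$ and the indices $(a,l,j,i)$ with $1\le j\le r$ and $1\le i\le s$. Thus $n=r^2(1+sr)$.

Let $\omega$ be a primitive $r$th root of unity. Let $D$ be diagonal, with the entry $\omega^a$ at $(a,l)$ and the entry $1+\omega^j/4$ at $(a,l,j,i)$. Writing $\mathbf e$ for coordinate vectors, define

$$R=\sum_a\sum_{l\ \mathrm{internal}}\sum_{i=1}^s\mathbf e_{a,l_i}\mathbf e_{a,l,1,i}^{\mathrm T},\qquad X=I+n^4R,\qquad A=X^{-1}DX.$$

Finally, let $x^*=\sum_a\mathbf e_{a,\mathrm{root}}$ and $b=Ax^*$.

THEOREM 4.2 *The complex matrix of Model 2 satisfies Eq.* (8) *with $m=1$, $\beta=3n^4$ and $\Lambda=\{|z-1|\le1/2\}$, so that $E_k(\Lambda)\le2^{-k}$. For standard Gaussian $G\in\mathbb R^{n\times s}$, with probability at least $1-2n^{-1/2}$,*

$$\operatorname{dist}(x^*,\mathbb S_k)\ge n^{-5}\|x^*\|\qquad\text{for }1\le k\le\min\Big\{r-1,\ \frac h3\log_2n\Big\}. \tag{14}$$

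*Proof* Since $R^2=RDR=0$, we have $A=D+n^4(DR-RD)$. Obtain $B$ from $D$ by replacing the entries at the indices $(a,l)$ by 1. The columns of $B-A$ lie in the span of the $\mathbf e_{a,l}$, and $\|B-A\|\le2+\frac52n^4\le\beta$. This proves the first assertion.

Let $g_{a,l}$ be the row $(a,l)$ of $G$, and let $G_{a,l,j}$ be the $s\times s$ matrix of the rows $(a,l,j,i)$. The norm of each row of $G_{a,l,j}^{-1}$ is distributed as the reciprocal modulus of a standard normal variable. Hence $\|G_{a,l,j}^{-1}\|>n^2$ has probability at most $s^{3/2}n^{-2}$. There are at most $n/s$ such matrices, and $s\le\sqrt n$. Together with Markov's inequality, this shows that

$$\|G\|_F\le n,\qquad \|G_{a,l,j}^{-1}\|\le n^2\quad\text{for all }a,l,j$$

with probability at least $1-2n^{-1/2}$. Assume these bounds.

The error of any element of $\mathbb S_k$ has the form

$$e=p(A)x^*-\sum_{a,l}\sum_{t<k}A^tT_{a,l}Gf_{a,l,t},$$

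where $p(0)=1$, $\deg p\le k$ and $f_{a,l,t}\in\mathbb C^s$. Denote $f_{a,l}(z)=\sum_{t<k}z^tf_{a,l,t}$.

The components $(a,l,j,\cdot)$ of $e$ equal $-G_{a,l,j}f_{a,l}(1+\omega^j/4)$. Thus $\|f_{a,l}(1+\omega^j/4)\|\le n^2\|e\|$ for all $j$. By discrete Fourier inversion, the coefficients of $f_{a,l}$ in powers of $4(z-1)$ obey the same bound. Consequently,

$$\|f_{a,l}(\omega^a)\|\le8^kn^2\|e\|. \tag{15}$$

Fix $a$. Put $c_{\mathrm{root}}=1$, and define the other numbers $c_l$ down the tree by

$$c_lg_{a,l}+n^4(c_{l_1},\dots,c_{l_s})G_{a,l,1}=0. \tag{16}$$

The Euclidean norm of these numbers decreases by a factor of at least $n$ from each level to the next. The row vector

$$v^{\mathrm T}=\sum_lc_l\mathbf e_{a,l}^{\mathrm T}X$$

satisfies $v^{\mathrm T}A=\omega^av^{\mathrm T}$, $v^{\mathrm T}x^*=1$ and $\|v\|\le2n^4$. By Eq. (16), it annihilates $T_{a,l}G$ at every internal node. Therefore,

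$$v^{\mathrm T}e=p(\omega^a)-\sum_{l\ \mathrm{leaf}}c_lg_{a,l}f_{a,l}(\omega^a).$$

The Cauchy–Schwarz inequality gives $\sum_{l\ \mathrm{leaf}}|c_l|\|g_{a,l}\|\le n^{1-h}$. By Eq. (15) and $8^k\le n^h$,

$$|p(\omega^a)|\le(2n^4+8^kn^{3-h})\|e\|\le3n^4\|e\|.$$

Since $k<r$, the average of $p(\omega^a)$ over $a$ is $p(0)=1$. Hence $\|e\|\ge1/(3n^4)$. As $\|x^*\|=\sqrt r\le n/3$, Eq. (14) follows. ■

*Remark* For $s=m=1$, Eq. (14) holds up to $k=r-1$, which is about $n^{1/3}$. Thus Theorem 2.2 is false with only $m$ vectors.

For $s\ge2$, we have $2^h\le n\le s^{8h}$ and $r\ge n^{1/4}$. Take $s=h^2$ with $h$ large, so that $J\le s\le(\log_2n)^2$. For fixed $\delta$, Theorem 2.2 gives a relative distance below $n^{-5}$ after $O(\log^2n)$ steps. Eq. (14) shows that order $\log^2n/\log\log n$ steps are necessary. The exponent in $\Gamma$ is therefore sharp up to a factor $O(\log\log n)$, and $\Gamma$ cannot be replaced by a polynomial in $n\beta$.

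## 5 CONCLUSION

The suggestion of Ref. [7], that subdomain search directions can supply global information, holds for enlarged Krylov methods with random starting vectors. With $m\lceil\log_2n\rceil$ vectors drawn independently of the matrix, the method inherits the pseudospectral bound of any coarse correction of the form (8) with local dimension $m$, up to the factor $\Gamma$. Symmetry, definiteness and well-conditioned eigenvectors are not required.

The results do not apply to the short MSD-CG recurrence itself. They count iterations, and each iteration adds up to $sL+1$ directions to a global minimization, so they do not show that the total work matches that of a two-level method. The constants in $\Gamma$ are too large to predict practical iteration counts. It remains open whether $O(m)$ random vectors always suffice.
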